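\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cc}{\mathbf{c}}

\begin{document}

\title{Nonconvex Bandit Optimization under Averaged Smoothness: Sharp Dependence on the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study continuous armed bandits in $d$ dimensions when the cost is smooth only in an averaged sense and has small sublevel sets. Zhao and Lai obtained the optimal power of the horizon $T$ for this problem, with a constant that is at least exponential in $d$. We determine the correct constant up to a subexponential factor. Under weaker assumptions than theirs, we prove that the average regret is of order $(\Gamma K\ln T/T)^{\alpha/(d+2\alpha-\alpha\beta)}$, apart from an initialization cost. Here $K$ is an explicit volume ratio, and $\Gamma=\exp(O(\sqrt{d\ln d}))$ whenever $\ln T$ is polynomial in $d$. We then prove that $K$ is necessary, and that a factor $\exp(\Omega(\sqrt{d\ln d}))$ is necessary as well. The latter is the price of averaging: under pointwise smoothness it can be replaced by $d^4$.
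\end{abstract}

\section{Introduction}

In a bandit problem, an agent repeatedly takes an action, sees a noisy value of its cost, and tries to keep the total cost close to that of the best action. Confidence bound rules handle finitely many actions \cite{acf}. If the actions fill a subset of $\mathbb{R}^d$ and the cost is convex, the regret can be made $\mathrm{poly}(d)\sqrt{T}$ up to logarithms \cite{agarwal}. Without convexity, the usual approach is to divide the space into bins, either uniformly \cite{kleinberg,aos} or more finely where the cost appears low \cite{ksu,hoo,lc,pp}.

Most of these works bound the cost pointwise near its minimizer. Zhao and Lai \cite{zl} require instead that the \emph{average} of the cost over a cube of side $a$ be within $Ma^\alpha$ of its value at the center. Together with a sublevel set condition of exponent $\beta$, this gives their main result \cite[Theorem 2]{zl}, which bounds the expected cumulative regret $R$ by
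\begin{equation}\label{eq:zl}
R/T=\mathcal{O}\big(T^{-\frac{\alpha}{d+2\alpha-\alpha\beta}}\ln^{\beta+1}T\big).
\end{equation}
The power of $T$ is optimal, and for $\beta=d/\alpha$ it is $T^{-1/2}$ in every dimension. However, the dimension reappears in the constant. Each split in their method creates $2^d$ bins, and their bias correction exceeds $2^dMa^\alpha$. Bounds for other adaptive methods involve covering numbers that are exponential in $d$ even for a cone. These results leave open how much of the exponential growth belongs to the problem itself.

This paper answers that question. If the $\epsilon$-sublevel sets have volume at most $V\epsilon^\beta$, the relevant quantity is $K=VM^{d/\alpha}$. We proceed in three steps.

Firstly, we replace the splitting of bins by a sequence of randomly shifted grids that change one coordinate at a time. Under pointwise smoothness, this simple method has a regret governed by $d^4K$.

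Secondly, we prove our main result, which needs only averaged smoothness, and only at the minimizer. Now most points near the minimizer may look poor, and the simple method can lose track of it. We repair this by querying randomly displaced copies of the bin centers. The regret is governed by $e^{O(\sqrt{d\ln d})}K$ when $\ln T$ is polynomial in $d$, so no exponential factor other than $K$ remains. We also treat averages over Euclidean balls.

Finally, we give two lower bounds. One shows that $K$ cannot be reduced. The other shows that the factor $e^{\Theta(\sqrt{d\ln d})}$ cannot be removed by any method.

\section{Problem Formulation}\label{sec:form}

Let $B(\x,a)$ be the closed cube with center $\x$ and side $a$. Let $S\subset\mathbb{R}^d$ be compact, $A>0$, and $\X=\cup_{\x\in S}B(\x,A)$. A measurable function $f:\X\to\mathbb{R}$ attains its minimum at some $\x^*\in S$, and we write $\Delta(\x)=f(\x)-f(\x^*)$. At time $t$ the agent picks $\mathbf{X}_t\in\X$, using the past and its own randomness, and observes $Y_t=f(\mathbf{X}_t)+W_t$. The $W_t$ are i.i.d., centered and $1$-subgaussian. In the lower bounds they are standard Gaussian. For a given horizon $T\geq3$, the regret is $R=\E\sum_{t=1}^T\Delta(\mathbf{X}_t)$.

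\begin{assum}\label{ass}
For some $\alpha\in(0,2]$, $\beta\in[0,d/\alpha]$ and $M,V>0$:

(a) $\Delta\leq1$ on $\X$, and $MA^\alpha\leq1$;

(b) $a^{-d}\int_{B(\x^*,a)}\Delta(\x)\,d\x\leq Ma^\alpha$ for all $a\in(0,A]$;

(c) $\vol\{\x\in\X:\Delta(\x)\leq\epsilon\}\leq V\epsilon^\beta$ for all $\epsilon>0$.
\end{assum}

For bounded $f$, (a) is a normalization, obtained by scaling the observations down and decreasing $A$. Conditions (b) and (c) are weaker than their counterparts in \cite{zl}, which are
\begin{align}
\Big|a^{-d}\int_{B(\x,a)}f(\y)\,d\y-f(\x)\Big|&\leq Ma^\alpha&&(\x\in S,\ 0<a<A),\label{eq:zlb}\\
\mathcal{P}(\{\Delta<\epsilon\},a)&\leq C_0(1+\epsilon^\beta/a^d)&&(a,\epsilon>0).\label{eq:zlc}
\end{align}
Here, as in the proofs of \cite{zl}, $\mathcal{P}(E,a)$ is the largest number of nonoverlapping cubes of side $a$ centered in $E$.

\begin{prop}\label{prop}
If a bounded $f$ satisfies \eqref{eq:zlb} and \eqref{eq:zlc}, then it satisfies (b) and (c) with the same $M$ and with $V=C_0$.
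\end{prop}
\begin{proof}
The proof is in Appendix~\ref{app:prop}.
\end{proof}

Throughout, we use the notation
\[
q=d/\alpha,\qquad \zeta=q-\beta,\qquad K=VM^q,\qquad m=\vol(\X)/A^d,\qquad \epsilon_0=MA^\alpha .
\]
If $\epsilon=Ma^\alpha$, then $K\epsilon^{-\zeta}=V\epsilon^\beta/a^d$. This is the volume allowed for the $\epsilon$-sublevel set, divided by the volume of the cube on which the average gap is known to be at most $\epsilon$. It plays the role of a number of arms. The letter $C$ denotes constants that depend only on $\alpha$, and \emph{never on $d$}. All our upper bounds have the form
\begin{equation}\label{eq:bound}
\frac{R}{T}\leq C\left(\frac{\Gamma K\ln T}{T}\right)^{\frac{\alpha}{d+2\alpha-\alpha\beta}}+\frac{C\,\Gamma m\ln T}{\epsilon_0T},
\end{equation}
and differ only in $\Gamma$. The exponent equals $1/(\zeta+2)$. The second term pays for the initial bins. It can be dropped if $\epsilon_0=1$, because then $m\leq K$, and $R/T\leq1$ always holds.

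\section{Simple Bin Sliding}\label{sec:simple}

Nested partitions are wasteful in high dimension, even if only one coordinate is halved at a time. Just before the last coordinate is halved, a bin still has a side of length $a$, but its volume is only $2^{1-d}a^d$. We therefore give up nesting and shrink the bins slowly. For \emph{stages} $k=0,\ldots,k_T$, where $k_T=\lceil q\ln T\rceil$, put
\[
a_k=Ae^{-k/d},\qquad \epsilon_k=Ma_k^\alpha=\epsilon_0e^{-k/q}.
\]

For every stage $k$ and coordinate $i$, partition the line into intervals of length $a_k$, with an independent uniform shift. For $0\leq j<d$, \emph{layer} $(k,j)$ is the product partition of $\mathbb{R}^d$ that uses the intervals of stage $k+1$ in coordinates $i\leq j$, and those of stage $k$ in the other coordinates. Its bins are said to have stage $k$. We order the layers lexicographically from $(0,0)$ to $(k_T,0)$, so consecutive layers differ in one coordinate. We keep only the bins that meet $S$. The \emph{successors} of a bin are the kept bins of the next layer that meet it.

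Our methods run on a \emph{search graph}. This is a finite directed graph, drawn before any query, in which each vertex $v$ has a location $\x_v\in\X$ and a stage $k(v)$. Each edge preserves the stage or raises it by one, and some vertices of stage $0$ are roots. In the simple method, the vertices are the bins, located at their centers. Edges lead to successors, and the roots are the bins of the first layer.

Given a bound $D\geq1$ on the out-degrees, let
\[
L=6\ln T,\qquad Q=\max\{4q^2,D\},\qquad n_k=\lceil QL/\epsilon_k^2\rceil+1 .
\]
If $v$ has been queried $n(v)$ times, with mean response $\bar Y_v$, its index is
\[
g(v)=\bar Y_v-(1+1/q)\epsilon_{k(v)}-\sqrt{L/n(v)},
\]
with $g(v)=-\infty$ if $n(v)=0$. Algorithm~\ref{alg} is an optimistic search with capacities, as in \cite{munos,zl}. Its bias correction exceeds $Ma_k^\alpha$ only by the factor $1+1/q$, which changes the volume bound in (c) by at most a factor $e$.

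\begin{algorithm}[h]
\caption{Optimistic Search on a Graph}\label{alg}
\begin{algorithmic}
\STATE Make the roots active, and set $n(v)=0$ for all $v$
\FOR{$t=1,\ldots,T$}
\STATE Choose an active $v$ with the smallest $g(v)$ (if none is active, query arbitrarily from now on)
\STATE Query $\x_v$, and update $n(v)$ and $\bar Y_v$
\IF{$n(v)=n_{k(v)}$}
\STATE Expand $v$: deactivate it, and activate each out-neighbor that has never been active
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:simple}
Suppose that Assumption~\ref{ass} holds, with (b) strengthened to
\begin{equation}\label{eq:point}
\Delta(\x)\leq Ma^\alpha\quad\text{for all }a\in(0,A]\text{ and }\x\in B(\x^*,a).
\end{equation}
Then simple bin sliding satisfies \eqref{eq:bound} with $\Gamma=d^4$.
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:simple}.
\end{proof}

The proof follows the bins that contain $\x^*$ and needs all their centers to have a small gap. Condition (b) gives much less: it guarantees $\Delta\leq(1+1/q)\epsilon_k$ only on a fraction $1/(1+q)$ of $B(\x^*,a_k)$. Relaxing this threshold by a constant factor would multiply $K$ by $e^{\Theta(d)}$. Passing from \eqref{eq:zlb} to a pointwise bound, as in \cite[Lemma 1]{zl}, would multiply it by more than $2^{d^2/\alpha}$.

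\section{Displaced Bin Sliding}\label{sec:main}

We keep the threshold and give each bin several query points. The next lemma shows that subexponentially many are enough, although they are chosen without knowing $f$.

\begin{lem}\label{lem:disp}
Let $B$ be the cube or the Euclidean ball of volume one centered at the origin. Let $p\in(0,1]$, $s\geq\ln(3d/p)$ and $\theta=pe^{-5\sqrt{ds}}$. There is a probability measure $\nu$ on $\mathbb{R}^d$, depending only on $B$ and $s$, such that every measurable $G\subset B$ with $\vol(G)\geq p$ satisfies
\[
\vol\{\z\in B:\nu(G-\z)<\theta\}\leq e^{-s}.
\]
\end{lem}

The proof is in Appendix~\ref{app:disp}. For the cube and $s<d/16$, a draw from $\nu$ moves $O(\sqrt{ds})$ coordinates on average and leaves the others fixed. The proof adapts an idea of Liu, van Handel and Verd\'u \cite{lhv}, who used reverse hypercontractivity to enlarge sets at a cost $e^{O(\sqrt d)}$ in converse coding theorems.

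Let $H=dk_T+1$ be the number of layers. With $\Lambda=1$, set
\begin{equation}\label{eq:param}
p=\frac1{1+q},\qquad s=\Lambda+\ln\frac{4H}{p},\qquad N=\lceil s/\theta\rceil,\qquad J=\lceil\log_2T\rceil,
\end{equation}
where $\theta$ and $\nu$ are given by Lemma~\ref{lem:disp}. \emph{Displaced bin sliding} runs Algorithm~\ref{alg} on the following graph.
\begin{enumerate}
\item Draw the layers of Section~\ref{sec:simple}. Independently, draw $\boldsymbol\xi_1,\ldots,\boldsymbol\xi_N$ i.i.d.\ from $\nu$.
\item Give each bin of stage $k$ and center $\cc$ one vertex at each point $\cc+a_k\boldsymbol\xi_i$ that lies in $\X$.
\item Join every vertex of a bin to every vertex of its successors. The vertices of the first layer are the roots.
\item Take the disjoint union of $J$ independent copies of this graph.
\end{enumerate}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, displaced bin sliding satisfies \eqref{eq:bound} with
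\[
\Gamma=\exp\Big(C\sqrt{d\ln(2d\ln T)}\Big)\ln T .
\]
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

The method uses $\alpha$, $M$, $T$ and the domain. It does not need $\beta$, $V$ or $f(\x^*)$. Vertices can be generated when needed. Since each expansion takes at least $D$ queries, at most $T$ vertices other than the roots are ever activated.

For costs with Euclidean geometry, averages over balls give a smaller $K$. The method extends to them if the grids are changed one block of coordinates at a time.

\begin{thm}\label{thm:ball}
Let $B(\x,a)$ denote instead the Euclidean ball of volume $a^d$ centered at $\x$, both in the definition of $\X$ and in Assumption~\ref{ass}. Then displaced bin sliding, with the layers and the value of $\Lambda$ given in Appendix~\ref{app:blocks}, satisfies \eqref{eq:bound} with
\[
\Gamma=\exp\Big(Cd^{2/3}\sqrt{\ln(2d\ln T)}\Big)\ln T .
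\]
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

For example, let $f$ be twice continuously differentiable, with $\operatorname{tr}\nabla^2f\leq\lambda d$ on $B(\x^*,A)$ and $\Delta(\x)\geq\frac\mu2\norm{\x-\x^*}_2^2$ on $\X$. Since $f-\frac\lambda2\norm{\cdot-\x^*}_2^2$ is superharmonic on that ball, the average of $\Delta$ over a concentric ball of radius $r$ is at most $\lambda r^2/2$. Hence we may take $\alpha=2$, $\beta=d/2$ and $K=(\lambda/\mu)^{d/2}$. When $\ln T$ is polynomial in $d$, the leading term of the regret is
\[
(\lambda/\mu)^{d/4}e^{o(d)}\sqrt T .
\]
No convexity is needed, and the mean eigenvalue of the Hessian enters in place of the largest one. The two test functions of \cite{zl}, a quadratic and a minimum of two cones, have $K=1$ and $K=2$ for the Euclidean norm.

\section{Minimax Lower Bound}\label{sec:lower}

Let $R^*$ be the infimum over all strategies of the supremum of $R$ over all $f$ that satisfy Assumption~\ref{ass}, with cubes. The strategy may know every parameter. We first show that $K$ is necessary.

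\begin{thm}\label{thm:low1}
Let $K\geq2$, $\epsilon_0\leq1$ and $\vol(\X)\leq V$. Put $\epsilon=(K/(8T))^{1/(\zeta+2)}$ and $b=(V\epsilon^\beta)^{1/d}$. Suppose that $\epsilon\leq1$, that $dbM^{1/\alpha}\leq\ln K$, and that $S$ contains a cube of side $b$. Then
\[
\frac{R^*}{T}\geq\frac1{12}\left(\frac KT\right)^{\frac{\alpha}{d+2\alpha-\alpha\beta}} .
\]
The functions in the proof satisfy \eqref{eq:point}, and for $\alpha\leq1$ they also satisfy \eqref{eq:zlb}. If $\beta=d/\alpha$, the same bound holds for balls for all sufficiently large $T$.
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:low1}.
\end{proof}

The condition $\vol(\X)\leq V$ is forced by (a) and (c). The conditions on $\epsilon$ and $b$ hold for large $T$ if $\beta>0$ and $S$ has an interior point.

In view of Theorem~\ref{thm:simple}, one might expect that $\Gamma$ in Theorem~\ref{thm:main} could be made polynomial in $d$. This is false.

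\begin{thm}\label{thm:low2}
There are absolute constants $c>0$ and $d_0$, and numbers $K_d$, with the following property. Let $d\geq d_0$, $\alpha\in(0,2]$, $\beta=d/\alpha$, $S=B(\mathbf 0,1/4)$, $A=M=1$ and $V=K=K_d$. Then for all $T\geq2^d$,
\[
R^*\geq e^{c\sqrt{d\ln d}}\sqrt{KT}.
\]
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:low2}.
\end{proof}

For these parameters and, say, $2^d\leq T\leq\exp(d^{10})$, Theorems~\ref{thm:main} and~\ref{thm:low2} give
\[
R^*=e^{\Theta(\sqrt{d\ln d})}\sqrt{KT}.
\]
Under \eqref{eq:point} with the same parameters, the regret is at most $Cd^2\sqrt{KT\ln T}$. Averaged and pointwise smoothness therefore have the same exponential rate in $d$, but are separated by a superpolynomial factor. The reason is that an average can be kept low by a small part of the cube that is hard to find, while the rest of the cube lies slightly too high.

\section{Comparison with Related Works}

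\subsection{Comparison with adaptive bin splitting}
By Proposition~\ref{prop}, Theorem~\ref{thm:main} covers the setting of \cite{zl}, with boundedness understood on the whole query region. It removes the factors $2^d$ and $2^{d\beta}$ that enter the analysis there. It also improves \eqref{eq:zl} for fixed $d$. In that case $\Gamma=(\ln T)^{1+o(1)}$, so the power of $\ln T$ is $2/(\zeta+2)+o(1)$, and $2/(\zeta+2)<\beta+1$.

Our optimality claims concern Assumption~\ref{ass}. We do not claim them for the smaller class defined by \eqref{eq:zlb} and \eqref{eq:zlc} with the same constants. In particular, the functions in Theorem~\ref{thm:low2} are discontinuous and do not satisfy \eqref{eq:zlb}.

\subsection{Comparison with other partition methods}
Under pointwise smoothness, zooming \cite{ksu} and hierarchical optimistic optimization \cite{hoo} attain the rate $(\ln T/T)^{1/(\zeta+2)}$. Their constants count sets of radius a fixed fraction of the current scale, and the count is exponential in $d$ already for $\norm{\x-\x^*}_\infty$, where $K=1$. The zooming bounds for smoothed benchmarks in \cite{klsz} also rest on covering or packing numbers.

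Bounds in terms of level set volumes or integrals appear in \cite{aos,lc} and, most recently, in the work of Potfer and Perchet \cite{pp}. Analogues for pure exploration appear in \cite{wbs,bcg}. These works do not determine the growth of the constants with $d$. For instance, the explicit constants that relate packings to integrals in \cite{bcg} differ by a factor of at least $128^d$. Ozaki and Liu \cite{ol} find the sharp dependence on $d$ for noiseless worst-case Lipschitz costs, without a sublevel set condition. We know of no earlier regret bound that is sharp up to a factor $e^{o(d)}$ in the case $\beta=d/\alpha$.

Our gain over these works concerns the dimension. It is exponential when $\zeta$ is bounded, and it fades when $\zeta$ is proportional to $d$, because constants are raised to the power $1/(\zeta+2)$. We do not improve their logarithms: Theorem~\ref{thm:simple} has the same power of $\ln T$ as \cite{ksu,hoo}, and Theorem~\ref{thm:main} has about twice that power.

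Two further ingredients have earlier sources. Random shifts that make the rounding error uniform are the dither of quantization theory \cite{zf}. Reducing a volume by a constant factor per step is the mechanism of pure adaptive search \cite{zs}, which assumes that one can sample from the sublevel sets.

\section{Conclusion}
Under averaged smoothness, the exponential dependence of the regret on the dimension is captured by the single ratio $K=VM^{d/\alpha}$. For cubes, the worst-case remaining factor is $e^{\Theta(\sqrt{d\ln d})}$ when $\ln T$ is polynomial in $d$. It remains open whether the exponent $2/3$ for balls can be lowered to $1/2$, and whether a polynomial factor suffices under (b) when $K$ is itself polynomial in $d$.

\appendices

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
Condition (b) follows from \eqref{eq:zlb} at $\x=\x^*$, and extends to $a=A$ by continuity in $a$. Let $E=\{\Delta<\epsilon\}$. A uniformly shifted grid of spacing $a$ has on average $\vol(E)/a^d$ points in $E$, and the cubes of side $a$ around these points do not overlap. Thus $\vol(E)\leq a^d\mathcal{P}(E,a)\leq C_0(a^d+\epsilon^\beta)$. Letting $a\to0$ gives $\vol\{\Delta<\epsilon\}\leq C_0\epsilon^\beta$ for all $\epsilon$, and (c) follows by taking limits from the right. \hfill$\square$

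\section{Proof of Theorem~\ref{thm:simple}}\label{app:simple}

Call a vertex $v$ \emph{good} if $\Delta(\x_v)\leq(1+1/q)\epsilon_{k(v)}$. All three upper bounds rest on the following lemma.

\begin{lem}\label{lem:graph}
Let (a) and (c) of Assumption~\ref{ass} hold. Suppose that a random search graph satisfies, for some $D,\omega\geq1$:
\begin{enumerate}
\item[(G1)] all out-degrees are at most $D$;
\item[(G2)] for every $k$ and measurable $E\subset\X$, the expected number of vertices of stage $k$ located in $E$ is at most $\omega\vol(E)/a_k^d$;
\item[(G3)] with probability at least $1-1/T$, a directed path of good vertices leads from a root to stage $k_T$.
\end{enumerate}
Then Algorithm~\ref{alg} satisfies \eqref{eq:bound} with $\Gamma=\omega dD(d^2+D)$.
\end{lem}

The layers of Section~\ref{sec:simple} have the following properties, with $\Lambda=1$ and $D_0=4$:
\begin{enumerate}
\item[(P1)] a bin of stage $k$ with center $\cc$ is contained in $B(\cc,a_k)$;
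\item[(P2)] in each layer of stage $k$, the expected number of centers in a measurable $E\subset\mathbb{R}^d$ is at most $e^\Lambda\vol(E)/a_k^d$;
\item[(P3)] each bin has at most $D_0$ successors.
\end{enumerate}
Property (P1) is immediate. For (P2), the centers belong to a uniformly shifted lattice whose cells have volume at least $a_{k+1}^d=a_k^d/e$. For (P3), only one coordinate changes, and an interval of length $a_k\leq ea_{k+1}$ meets at most four intervals of stage $k+1$.

By (P1), the center of a bin that meets $S$ lies in $\X$. Each stage has at most $d$ layers, so (G1) and (G2) hold with $D=4$ and $\omega=ed$. The bins that contain $\x^*$ form a path through all layers. By (P1), those of stage $k$ have their centers in $B(\x^*,a_k)$, so they are good by \eqref{eq:point}. Thus (G3) holds, and Lemma~\ref{lem:graph} proves the theorem. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:graph}}
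We may realize the noise of the $j$-th query at the $i$-th distinct queried vertex as entry $(i,j)$ of a $T\times T$ array of i.i.d.\ variables. A union bound shows that, with probability at least $1-2T^2e^{-L/2}=1-2/T$,
\[
|\bar Y_v-f(\x_v)|\leq\sqrt{L/n(v)}\quad\text{at all times, for all queried }v .
\]
We work on the intersection of this event with the event in (G3). The complement contributes at most $3$ to $R$.

Fix a good path. At any time, consider the last vertex on it that has ever been active. It has not been expanded. Indeed, a vertex of stage $k_T$ has capacity larger than $T$, and expanding any other vertex of the path ensures that the next one has been activated. So some good vertex is always active, and its index is at most $f(\x^*)$. It follows that whenever a vertex $v$ of stage $k$ with $n(v)\geq1$ is selected,
\begin{equation}\label{eq:gap}
\Delta(\x_v)\leq(1+1/q)\epsilon_k+2\sqrt{L/n(v)} .
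\end{equation}
The first query at $v$ costs at most $1$, and $1+1/q\leq3$. Hence $n\geq1$ queries at $v$ cost at most
\begin{equation}\label{eq:cost}
1+3\epsilon_kn+4\sqrt{Ln}\leq3\epsilon_kn+5\sqrt{Ln}.
\end{equation}
Since $n\leq n_k\leq2QL/\epsilon_k^2$, this is at most $14QL/\epsilon_k$.

Fix $\epsilon>0$. Charge each activated vertex other than a root to the expansion that activated it. There are three cases.

\textbf{Case 1: roots.} By (G2), their expected number is at most $\omega m$. They contribute at most $14QL\omega m/\epsilon_0$.

\textbf{Case 2: expansions at stages with $\epsilon_k\geq\epsilon$.} At the last selection of an expanded vertex, $n(v)\geq QL/\epsilon_k^2$. So \eqref{eq:gap} gives $\Delta(\x_v)\leq(1+2/q)\epsilon_k$. By (c), (G2) and $\beta\leq q$, the expected number of vertices of stage $k$ with such a gap is at most
\[
\omega V(1+2/q)^\beta\epsilon_k^\beta/a_k^d\leq e^2\omega K\epsilon_k^{-\zeta}.
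\]
Each activates at most $D$ vertices, and each of these costs at most $14e^2QL/\epsilon_k$, because $\epsilon_{k+1}\geq e^{-2}\epsilon_k$. The expected total is at most
\[
14e^4\omega DQKL\sum_{k:\epsilon_k\geq\epsilon}\epsilon_k^{-\zeta-1}\leq14e^4(1+q)\,\omega DQKL\,\epsilon^{-\zeta-1},
\]
where we used $(1-e^{-1/q})^{-1}\leq1+q$.

\textbf{Case 3: expansions at stages with $\epsilon_k<\epsilon$.} Each takes at least $QL/\epsilon^2$ queries. As $Q\geq D$, together they activate at most $T\epsilon^2/L$ vertices, all with $\epsilon_{k(v)}<\epsilon$. By \eqref{eq:cost} and the Cauchy--Schwarz inequality, these cost at most $3\epsilon T+5\sqrt{LT\cdot T\epsilon^2/L}=8\epsilon T$.

Now $(1+q)\omega DQ\leq C\Gamma$. Adding the three cases with $\epsilon=(\Gamma K\ln T/T)^{1/(\zeta+2)}$ gives \eqref{eq:bound}. \hfill$\square$

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:ball}}\label{app:main}

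The argument is the same for cubes and balls. We use only that there are at most $d$ layers per stage, at most $H$ in all, and that (P1)--(P3) hold. Take the parameters \eqref{eq:param} with the $\Lambda$ of (P2). Since $H\geq d$, Lemma~\ref{lem:disp} applies.

Condition (G1) holds with $D=D_0N$. Applying (P2) to the sets $E-a_k\boldsymbol\xi_i$, conditionally on the displacements, gives (G2) with $\omega=JNde^\Lambda$.

To verify (G3), let $B=B(\mathbf 0,1)$ and
\[
G_k=\{\y\in B:\Delta(\x^*+a_k\y)\leq(1+1/q)\epsilon_k\}.
\]
By (b) and Markov's inequality, $\vol(G_k)\geq1-(1+1/q)^{-1}=p$. Lemma~\ref{lem:disp} shows that the deterministic set $F_k=\{\z\in B:\nu(G_k-\z)<\theta\}$ has volume at most $e^{-s}$.

Fix one of the $J$ copies and one layer, of stage $k$. Write the center of the bin containing $\x^*$ as $\x^*+a_k\mathbf Z$. Then $\mathbf Z\in B$ by (P1), and by (P2),
\[
\Pb(\mathbf Z\in F_k)\leq e^{\Lambda-s}\leq1/(4H).
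\]
The displacements are independent of $\mathbf Z$. Given any value of $\mathbf Z$ outside $F_k$, the probability that no $\mathbf Z+\boldsymbol\xi_i$ lies in $G_k$ is at most $(1-\theta)^N\leq e^{-s}\leq1/(4H)$. If some $\mathbf Z+\boldsymbol\xi_i$ does lie in $G_k$, the corresponding point belongs to $B(\x^*,a_k)\subset\X$, so it is a good vertex.

By a union bound over the layers, with probability at least $1/2$ every bin containing $\x^*$ has a good vertex. These vertices form the required path. All $J$ copies fail with probability at most $2^{-J}\leq1/T$, which proves (G3).

Since $\ln N\leq C\sqrt{ds}$ and $s\leq\Lambda+C\ln(2d\ln T)$, Lemma~\ref{lem:graph} gives \eqref{eq:bound} with
\[
\Gamma\leq e^\Lambda D_0^2\exp\Big(C\sqrt{d\,(\Lambda+\ln(2d\ln T))}\Big)\ln T .
\]
For cubes, $\Lambda=1$ and $D_0=4$, which proves Theorem~\ref{thm:main}. For balls, Appendix~\ref{app:blocks} provides $\Lambda\leq Cd^{1/3}\ln(2d)$ and $\ln D_0\leq Cd^{2/3}$, which proves Theorem~\ref{thm:ball}. \hfill$\square$

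\subsection{Layers for Euclidean balls}\label{app:blocks}
Let $\kappa_b$ be the volume of the ball of radius one in $\mathbb{R}^b$. Stirling's formula gives
\begin{equation}\label{eq:stir}
(2\pi e)^{b/2}/(3\sqrt b)\leq\kappa_bb^{b/2}\leq(2\pi e)^{b/2}.
\end{equation}
We use the following consequence of Rogers' theorem on lattice coverings \cite{rogers}. There is an absolute constant $C_1$ such that, for every $b\geq1$, some lattice in $\mathbb{R}^b$ has a Voronoi cell that lies in the unit ball and has volume at least $\kappa_b/(C_1b^2)$.

Divide the coordinates into $n=\lceil d^{1/3}\rceil$ nonempty blocks of sizes $b_i\leq\lceil d^{2/3}\rceil$. Let $r_k$ be the radius of $B(\mathbf 0,a_k)$. At stage $k$, partition block $i$ into the Voronoi cells of such a lattice, scaled by $r_k\sqrt{b_i/d}$ and given an independent uniform shift. Define the layers as in Section~\ref{sec:simple}, with blocks in place of coordinates.

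The squared radii of the blocks add up to at most $r_k^2$, which gives (P1). By \eqref{eq:stir}, a bin of stage $k$ has volume at least
\[
\frac{r_k^d}{e}\prod_{i=1}^n\frac{\kappa_{b_i}(b_i/d)^{b_i/2}}{C_1b_i^2}\geq\frac{a_k^d}{e\,(3C_1d^{5/2})^n}.
\]
So (P2) holds with $\Lambda=1+n\ln(3C_1d^{5/2})$. When block $i$ changes, put $r=r_{k+1}\sqrt{b_i/d}$. Every new cell that meets a given old cell lies within distance $er+2r\leq5r$ of the old center. Comparing volumes gives (P3) with $D_0=\max_iC_1b_i^25^{b_i}$.

\subsection{Proof of Lemma~\ref{lem:disp}}\label{app:disp}
If $s\geq d/16$, let $\nu$ be uniform on $2B$. For every $\z\in B$ we have $G-\z\subset2B$, so $\nu(G-\z)\geq2^{-d}p\geq\theta$.

Now let $s<d/16$ and $\eta=2\sqrt{s/d}<1/2$. It suffices to find $\nu$ such that every measurable $F\subset B$ with $\vol(F)>e^{-s}$ contains a point $\z$ with $\nu(G-\z)\geq e^{-5\sqrt{ds}}$.

\textbf{Case 1: the cube.} Let $\E$ denote the average over $B$. Let $P_\eta$ be the Markov operator that independently resamples each coordinate, with probability $\eta$, from the uniform law on $[-1/2,1/2]$. For measurable $h$ bounded above and away from zero,
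\begin{equation}\label{eq:rev}
\eta\,\E\ln P_\eta h\geq\ln\E h^\eta .
\end{equation}
This is a case of reverse hypercontractivity \cite{mos}. We include a proof for completeness.

For $d=1$, normalize $\E h=1$, so that $P_\eta h=\psi(h)$ with $\psi(y)=1-\eta+\eta y$. Put
\[
\phi(y)=\eta\ln\psi(y)+\eta(1-\eta)(y-1)-y^\eta+1 .
\]
Then $\phi(1)=0$ and $\phi'(y)/\eta=\eta/\psi(y)+1-\eta-y^{\eta-1}$. By the weighted arithmetic--geometric mean inequality and $\eta\leq1/2$,
\begin{align*}
\eta/\psi(y)+1-\eta&\geq\psi(y)^{-\eta}\geq y^{-\eta}\geq y^{\eta-1}&&(y\geq1),\\
\eta/\psi(y)+1-\eta&\leq\psi(y)^{-1}\leq y^{-\eta}\leq y^{\eta-1}&&(0<y\leq1).
\end{align*}
So $\phi\geq0$, and $\E\phi(h)\geq0$ gives $\eta\E\ln P_\eta h\geq\E h^\eta-1\geq\ln\E h^\eta$. For $d>1$, let single primes refer to the first $d-1$ coordinates and double primes to the last. Then
\[
\eta\E'\E''\ln P''_\eta P'_\eta h\geq\E'\ln\E''(P'_\eta h)^\eta\geq\ln\E''\exp(\eta\E'\ln P'_\eta h)\geq\ln\E h^\eta .
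\]
The three steps use the case $d=1$, the convexity of $u\mapsto\ln\E''e^u$, and induction. This proves \eqref{eq:rev}.

The operator $P_\eta$ is self-adjoint, and $P_\eta^2=P_\tau$ with $\tau=2\eta-\eta^2$. Jensen's inequality and \eqref{eq:rev} give
\[
\E[h_1P_\tau h_2]=\E[P_\eta h_1\cdot P_\eta h_2]\geq(\E h_1^\eta\,\E h_2^\eta)^{1/\eta}.
\]
Letting $h_1\downarrow\mathbf 1_F$ and $h_2\downarrow\mathbf 1_G$, we obtain $\E[\mathbf 1_FP_\tau\mathbf 1_G]\geq e^{-2s/\eta}$. So some $\z\in F$ has $P_\tau\mathbf 1_G(\z)\geq e^{-2s/\eta}$.

Let $\nu$ have independent coordinates, each equal to $0$ with probability $(1-\tau)/(1+\tau)$ and otherwise uniform on $[-1,1]$. For $\boldsymbol\xi\sim\nu$, the law of $z_j+\xi_j$ has an atom $(1-\tau)/(1+\tau)$ at $z_j$ and density $\tau/(1+\tau)$ on all of $[-1/2,1/2]$. Therefore
\[
\nu(G-\z)\geq(1+\tau)^{-d}P_\tau\mathbf 1_G(\z)\geq e^{-2\eta d-2s/\eta}=e^{-5\sqrt{ds}}.
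\]

\textbf{Case 2: the ball.} Dilate $B$ to radius $\sqrt d$, and measure volumes relative to $B$. Let $\rho=1-\eta$ and $G'=\{\y\in G:\norm{\y}_2^2\geq\rho d\}$. The removed part has relative volume at most $\rho^{d/2}\leq e^{-\sqrt{ds}}\leq e^{-s}\leq p/3$. So $G'$ has relative volume at least $e^{-s}$. The standard Gaussian density is at least $(2\pi e)^{-d/2}$ on $B$. By \eqref{eq:stir}, both $F$ and $G'$ have Gaussian measure at least $e^{-s}/(3\sqrt d)\geq e^{-2s}$.

Let $\mathbf X,\mathbf X'$ be independent standard Gaussian vectors and $\mathbf Y=\rho\mathbf X+\sqrt{1-\rho^2}\,\mathbf X'$. Borell's reverse hypercontractive inequality \cite{borell}, in its form for two sets, states that
\[
\Pb(\mathbf X\in F,\mathbf Y\in G')\geq\big(\Pb(\mathbf X\in F)\,\Pb(\mathbf Y\in G')\big)^{1/(1-\rho)}.
\]
Hence $\Pb(\mathbf Y\in G'\mid\mathbf X=\z)\geq e^{-4s/\eta}$ for some $\z\in F$. For $\y\in G'$,
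\[
\norm{\y-\rho\z}_2^2=\rho\norm{\y-\z}_2^2+\eta\big(\norm{\y}_2^2-\rho\norm{\z}_2^2\big)\geq\rho\norm{\y-\z}_2^2 .
\]
Take $\nu=\mathcal N(\mathbf 0,\rho^{-1}(1-\rho^2)I_d)$. The last display shows that the conditional density of $\mathbf Y$ at $\y$ is at most $\rho^{-d/2}\leq e^{\eta d}$ times the density of $\nu$ at $\y-\z$. Thus $\nu(G-\z)\geq e^{-\eta d-4s/\eta}=e^{-4\sqrt{ds}}$. \hfill$\square$

\section{Proof of Theorems~\ref{thm:low1} and~\ref{thm:low2}}

Both proofs use the standard change of measure argument of \cite{acfs}, in the following form.

\begin{lem}\label{lem:hide}
Let $f_0\geq\epsilon$ on $\X$, and let $(f_\cc)$ be a finite family of functions with minimum $0$. Suppose that $f_\cc=f_0$ outside a set $E_\cc$, and that $|f_\cc-f_0|\leq\chi\epsilon$ on $E_\cc$. Suppose also that each point lies in at most a fraction $1/N$ of the sets $E_\cc$, where $N\geq\max\{2,4\chi^2\epsilon^2T\}$. Then every strategy has $R\geq\epsilon T/4$ for some $f_\cc$.
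\end{lem}
\begin{proof}
Let $T_\cc$ be the number of queries in $E_\cc$. Under $f_0$, some $\cc$ has $\E_0T_\cc\leq T/N$. By the chain rule, the laws of the history under $f_0$ and $f_\cc$ satisfy $\mathrm{KL}(\Pb_0\Vert\Pb_\cc)\leq\chi^2\epsilon^2T/(2N)\leq1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Hence $\E_\cc T_\cc\leq T/2+T/4$, and every query outside $E_\cc$ costs at least $\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low1}}\label{app:low1}
Let $\norm{\cdot}=2\norm{\cdot}_\infty$, so that $B(\cc,a)=\{\x:\norm{\x-\cc}\leq a\}$. Put $a=(\epsilon/M)^{1/\alpha}$. Then
\[
N_0:=(b/a)^d=K\epsilon^{-\zeta}=8T\epsilon^2\geq2 .
\]
Choose $l_1,\ldots,l_d\in\{\lfloor b/a\rfloor,\lfloor b/a\rfloor+1\}$ so that $N=\prod_jl_j$ is as large as possible subject to $N\leq N_0$. Raising one factor at most doubles the product, so $N\geq\max\{2,N_0/2\}$. Since $(l_j-1)a\leq b$, the set $S$ contains an $l_1\times\cdots\times l_d$ grid $\mathcal C$ of spacing $a$. For $\cc\in\mathcal C$, let $E_\cc$ be the interior of $B(\cc,a)$, and define
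\[
f_0(\x)=\min\big\{1,M\max\{a,\operatorname{dist}(\x,\mathcal C)\}^\alpha\big\},\qquad f_\cc(\x)=\min\{f_0(\x),M\norm{\x-\cc}^\alpha\}.
\]
Each $f_\cc$ satisfies (a) and \eqref{eq:point}. For $\alpha\leq1$ we have $|f_\cc(\x)-f_\cc(\y)|\leq M\norm{\x-\y}^\alpha$, which gives \eqref{eq:zlb}.

We check (c) at a level $y$. Let $r=(y/M)^{1/\alpha}$, so that $Vy^\beta=Ky^{-\zeta}r^d$. For $y<\epsilon$, the sublevel set has volume at most $r^d\leq Vy^\beta$. For $y\geq1$, use $\vol(\X)\leq V$. For $\epsilon\leq y<1$, the volume is at most $\prod_j(r+(l_j-1)a)$, so it suffices that
\[
\sum_{j=1}^d\ln\big(1+(l_j-1)a/r\big)\leq\ln K-\zeta\ln y .
\]
As functions of $\ln y$, the left side is convex and the right side is affine. At $y=\epsilon$ the inequality says $N\leq N_0$. At $y=1$ the left side is at most $dbM^{1/\alpha}\leq\ln K$. So it holds on the whole interval.

The sets $E_\cc$ are disjoint. Lemma~\ref{lem:hide} with $\chi=1$ gives $R^*/T\geq\epsilon/4\geq\frac1{12}(K/T)^{1/(\zeta+2)}$.

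For balls and $\zeta=0$, use the norm whose unit ball is $B(\mathbf 0,1)$. For large $T$, we can let $\mathcal C$ consist of $N=\lfloor K\rfloor$ points of $S$ whose balls $B(\cc,a)$ are disjoint. For $y<1$ the sublevel set has volume at most $Nr^d\leq Vy^\beta$, and the rest is unchanged. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:low2}}\label{app:low2}
Throughout, $d$ exceeds a large absolute constant. Set
\[
u=\lceil d/2\rceil,\qquad w=\sqrt{(\ln d)/d},\qquad h=\lfloor dw/68\rfloor,\qquad\lambda=2^{h/d},\qquad K_d=9\cdot2^{u-h}.
\]

\textbf{Step 1: construction.} For $\z\in\mathbb{R}^d$, let $z_{(i)}$ be the $i$-th largest of $|z_1|,\ldots,|z_d|$. Define
\[
\rho_i(\z)=\max\{\norm{\z}_\infty-1,\ 1+z_{(i)}\},\qquad g_0=\min\{\rho_{u-h},\lambda\rho_u\}.
\]
Then $1\leq g_0(\z)\leq1+\norm{\z}_\infty$. For $\cc\in\{-1,1\}^d$, let
\[
U_\cc=\{\z:\norm{\z-\cc}_\infty<1+z_{(u)},\ \norm{\z-\cc}_\infty\leq3\}.
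\]
Define $g_\cc(\z)=\frac34\norm{\z-\cc}_\infty$ on $U_\cc$, and $g_\cc=g_0$ elsewhere. Note that $g_\cc(\cc)=0$.

If $z_jc_j\leq0$, then $|z_j-c_j|=1+|z_j|$. So $\z\in U_\cc$ forces $z_jc_j>0$ on the $u$ coordinates where $|z_j|$ is largest. Each point therefore lies in at most a fraction $2^{-u}$ of the sets $U_\cc$.

\textbf{Step 2: volumes.} For $r\geq1$, we have $\rho_i(\z)\leq r$ if and only if $\norm{\z}_\infty\leq r+1$ and fewer than $i$ coordinates satisfy $|z_j|>r-1$. Hence
\[
\vol\{\rho_i\leq r\}=\sum_{k<i}\binom dk4^k(2r-2)^{d-k}\leq2^i\sum_{k=0}^d\binom dk2^k(2r-2)^{d-k}=2^i(2r)^d .
\]
For $r<1$ the set is empty. Since $\lambda^d=2^h$ and $(4/3)^d\leq2^{u-h}$, we obtain
\begin{equation}\label{eq:vol}
\vol\{g_\cc\leq r\}\leq3\cdot2^{u-h}(2r)^d\qquad(r>0).
\end{equation}

\textbf{Step 3: averages.} Let $\mathbf Z$ be uniform on $\{\z:\norm{\z-\cc}_\infty\leq r\}$, and put $\Phi=g_\cc(\mathbf Z)/r$. We claim that
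\begin{equation}\label{eq:avg}
\E\Phi^2\leq e^{2/d}\qquad(r>0).
\end{equation}
If $r<1$, then $\mathbf Z\in U_\cc$ and $\Phi\leq3/4$. Let $r\geq1$. The count $X=|\{j:|Z_j|>r-1\}|$ is binomial with parameters $d$ and $1/r$, and $\norm{\mathbf Z}_\infty\leq r+1$. The definitions give $\Phi\leq3$ always, and
\[
\Phi\leq1\ \text{ if }X<u-h,\qquad\Phi\leq\lambda\ \text{ if }X<u,\qquad\Phi\leq\tfrac34\ \text{ if }X\geq u\text{ and }r\leq3 .
\]
For the last bound, $X\geq u$ means $Z_{(u)}>r-1$, so that $\mathbf Z\in U_\cc$. This also settles $r=1$, where $X=d$ almost surely.

Suppose that $1/r\leq1/2-2w$. Then $u-h-d/r\geq dw$, and Hoeffding's inequality gives $\Pb(X\geq u-h)\leq d^{-2}$. So $\E\Phi^2\leq1+9d^{-2}\leq e^{2/d}$.

Suppose instead that $1/2-2w<1/r<1$, so that $r\leq3$. Since $h+1\leq2dw$, for $0\leq k<u+h$ we have
\[
\frac{\Pb(X=k+1)}{\Pb(X=k)}=\frac{d-k}{k+1}\cdot\frac{1/r}{1-1/r}\geq\left(\frac{1-4w}{1+4w}\right)^2\geq e^{-17w}.
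\]
Thus $\Pb(X=k+h)\geq e^{-17wh}\Pb(X=k)\geq d^{-1/4}\Pb(X=k)$ for $u-h\leq k<u$. Summing gives $\Pb(X\geq u)\geq d^{-1/4}\Pb(u-h\leq X<u)$. Since $\lambda^2-1=O(w)$ is smaller than $\frac7{16}d^{-1/4}$,
\[
\E\Phi^2\leq1+(\lambda^2-1)\Pb(u-h\leq X<u)-\tfrac7{16}\Pb(X\geq u)\leq1 .
\]
This proves \eqref{eq:avg}. As $\alpha\leq2$, Jensen's inequality gives $\E\Phi^\alpha\leq e^{\alpha/d}$.

\textbf{Step 4: scaling.} Let $\epsilon=\frac1{50}\sqrt{2^u/T}\leq\frac1{50}$ and $2\sigma=\epsilon^{1/\alpha}e^{1/d}\leq\frac14$. On $\X$, define
\[
f_0(\x)=\min\{1,\epsilon g_0(\x/\sigma)^\alpha\},\qquad f_\cc(\x)=\min\{1,\epsilon g_\cc(\x/\sigma)^\alpha\},\qquad E_\cc=\sigma U_\cc .
\]
Each $f_\cc$ satisfies (a) and has minimum $0$ at $\sigma\cc\in S$. By Step 3, its average over $B(\sigma\cc,a)$, where $a=2\sigma r$, is at most $\epsilon r^\alpha e^{\alpha/d}=a^\alpha$. This is (b). By \eqref{eq:vol}, for $y<1$,
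\[
\vol\{f_\cc\leq y\}\leq3\cdot2^{u-h}(2\sigma)^d(y/\epsilon)^q=3e\,2^{u-h}y^q\leq K_dy^q .
\]
For $y\geq1$, use $\vol(\X)=(5/4)^d\leq K_d$. This is (c).

On $U_\cc$, both $g_0$ and $g_\cc$ lie in $[0,5]$, so $|f_\cc-f_0|\leq25\epsilon$ on $E_\cc$. Lemma~\ref{lem:hide} with $\chi=25$ and $N=2^u$ gives
\[
R^*\geq\frac{\epsilon T}4=\frac{\sqrt{2^uT}}{200}=\frac{2^{h/2}}{600}\sqrt{K_dT}.
\]
Since $h=\lfloor\sqrt{d\ln d}/68\rfloor$, the theorem follows. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{acf} P. Auer, N. Cesa-Bianchi, and P. Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol. 47, 2002.
\bibitem{agarwal} A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin, ``Stochastic convex optimization with bandit feedback,'' \emph{SIAM J. Optim.}, vol. 23, 2013.
\bibitem{kleinberg} R. Kleinberg, ``Nearly tight bounds for the continuum-armed bandit problem,'' in \emph{NIPS}, 2004.
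\bibitem{aos} P. Auer, R. Ortner, and C. Szepesv\'ari, ``Improved rates for the stochastic continuum-armed bandit problem,'' in \emph{COLT}, 2007.
\bibitem{ksu} R. Kleinberg, A. Slivkins, and E. Upfal, ``Multi-armed bandits in metric spaces,'' in \emph{STOC}, 2008.
\bibitem{hoo} S. Bubeck, R. Munos, G. Stoltz, and C. Szepesv\'ari, ``X-armed bandits,'' \emph{J. Mach. Learn. Res.}, vol. 12, 2011.
\bibitem{lc} A. Locatelli and A. Carpentier, ``Adaptivity to smoothness in X-armed bandits,'' in \emph{COLT}, 2018.
\bibitem{pp} M. Potfer and V. Perchet, ``Instance-dependent stochastic Lipschitz bandit,'' arXiv:2605.29748, 2026.
\bibitem{zl} P. Zhao and L. Lai, ``Optimal stochastic nonconvex optimization with bandit feedback,'' arXiv:2103.16082, 2021.
\bibitem{munos} R. Munos, ``From bandits to Monte-Carlo tree search: The optimistic principle applied to optimization and planning,'' \emph{Found. Trends Mach. Learn.}, vol. 7, 2014.
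\bibitem{lhv} J. Liu, R. van Handel, and S. Verd\'u, ``Second-order converses via reverse hypercontractivity,'' \emph{Math. Stat. Learn.}, vol. 2, 2019.
\bibitem{klsz} A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang, ``Contextual bandits with continuous actions: Smoothing, zooming, and adapting,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
\bibitem{wbs} Y. Wang, S. Balakrishnan, and A. Singh, ``Optimization of smooth functions with noisy observations: Local minimax rates,'' in \emph{NeurIPS}, 2018.
\bibitem{bcg} F. Bachoc, T. Cesari, and S. Gerchinovitz, ``Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates,'' in \emph{NeurIPS}, 2021.
\bibitem{ol} Y. Ozaki and C. Liu, ``Cumulative regret analysis of the Piyavskii--Shubert algorithm in Lipschitz bandits,'' arXiv:2611.40477, 2026.
\bibitem{zf} R. Zamir and M. Feder, ``On lattice quantization noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
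\bibitem{zs} Z. B. Zabinsky and R. L. Smith, ``Pure adaptive search in global optimization,'' \emph{Math. Program.}, vol. 53, 1992.
\bibitem{rogers} C. A. Rogers, ``Lattice coverings of space,'' \emph{Mathematika}, vol. 6, 1959.
\bibitem{mos} E. Mossel, K. Oleszkiewicz, and A. Sen, ``On reverse hypercontractivity,'' \emph{Geom. Funct. Anal.}, vol. 23, 2013.
\bibitem{borell} C. Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol. 180, 1982.
\bibitem{acfs} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol. 32, 2002.
\end{thebibliography}

\end{document}
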